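# An Elementary Proof of the Error Bound for the Interacting Particle Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the nonasymptotic error bound of Akyildiz, Crucinio, Girolami, Johnston and Sabanis for the interacting particle Langevin algorithm (IPLA). We compare the algorithm with a stationary Gibbs sampler instead of a Langevin diffusion. This sampler satisfies the implicit Euler recursion up to a small martingale difference, so the comparison reduces to one linear recursion. The tools are integration by parts on the line and coordinatewise quantile coupling. No stochastic calculus, spectral theory or functional inequality is used. Both parts of the original theorem follow from one inequality with explicit constants, and the Lipschitz Hessian assumed in the second part is not needed.

## 1. Introduction

Fitting a latent variable model $p_\theta(x,y)$ to data $y$ requires maximising an integral over the unobserved variable $x$. The classical method is the EM algorithm [8], whose steps can seldom be carried out exactly. Kuntz, Lim and Johansen [13] proposed to move the parameter together with $N$ particles representing $x$, and their method was analysed in [2]. Akyildiz, Crucinio, Girolami, Johnston and Sabanis [1] added noise to the parameter update and obtained IPLA.

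The main theorem of [1] bounds the error of IPLA for strongly log-concave models, uniformly in time and in $N$. The contribution of the step size $\gamma$ is $O(\gamma^{1/2})$ when the gradient is Lipschitz, and $O(\gamma)$ when the Hessian is Lipschitz too. The proof goes through an interacting diffusion, and its longest part is the $O(\gamma)$ estimate.

Later work shortened this route. After a rescaling, IPLA is the unadjusted Langevin algorithm (ULA) in high dimension [11]; see also [4, 20]. The $O(\gamma^{1/2})$ estimate then follows from standard ULA bounds [6, 10]. The standard $O(\gamma)$ bounds [7, 10] are linear in the dimension, and quoting them loses a factor $\sqrt N$. Recently, Pedrotti and Whalley [18] proved that ULA has bias $O(\gamma\sqrt d)$ in dimension $d$, with no assumption on third derivatives. Together with the rescaling and the Prékopa–Leindler inequality, this gives the simplest earlier route to the whole theorem that we know of. Their proof corrects the stationary diffusion by the solution of a Poisson equation, which is constructed by spectral calculus for a regularised target.

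**Contributions.** We show that the diffusion can be left out altogether.

- As reference process we take the Gibbs sampler known as the proximal sampler [14]. For this chain the correction is simply $\gamma\nabla V$, where $V$ is the potential, and there is no equation to solve.
- One coupling inequality, which comes down to $a+1/a\ge2$, bounds the remaining error. The same inequality gives concentration around the maximum likelihood estimate, so Prékopa–Leindler is not needed either.

The resulting bound is stronger than the one in [1]. Up to constants, that improvement could also be drawn from [18]; our contribution is the proof. None of the cited results is used in it.

Section 2 recalls the algorithm and the theorem. Section 3 derives the theorem from four propositions, which are proved in Appendix A. Section 4 and Appendix B treat stochastic gradients. Section 5 compares the argument with earlier ones and credits the ideas it borrows, and Section 6 concludes.

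### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm and $\|Y\|=\mathbb E[|Y|^2]^{1/2}$ for a random vector $Y$. A *potential* is a strongly convex $C^1$ function $\psi:\mathbb R^r\to\mathbb R$ with Lipschitz gradient. We say that $Y$ *has potential* $\psi$ if its density is proportional to $e^{-\psi}$. This density is bounded by a multiple of a Gaussian one, so $Y$ and $\nabla\psi(Y)$ are square integrable.

## 2. Background and main result

### 2.1. Maximum marginal likelihood estimation and IPLA

Fix the data $y$, and let $U(\theta,x)=-\log p_\theta(x,y)$ for $(\theta,x)\in\mathbb R^{d_\theta}\times\mathbb R^{d_x}$. The aim is to find the maximiser $\bar\theta^\star$ of
$$k(\theta)=\int e^{-U(\theta,x)}\,dx .$$
IPLA with $N$ particles and step size $\gamma$ is the recursion
$$
\begin{aligned}
\theta_{n+1}&=\theta_n-\frac\gamma N\sum_{j=1}^N\nabla_\theta U(\theta_n,X_n^j)+\sqrt{\frac{2\gamma}N}\,\xi^0_{n+1},\\
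X^i_{n+1}&=X^i_n-\gamma\nabla_xU(\theta_n,X^i_n)+\sqrt{2\gamma}\,\xi^i_{n+1},\qquad 1\le i\le N .
\end{aligned}\tag{1}
$$
The vectors $\xi_n=(\xi^0_n,\dots,\xi^N_n)$ are independent standard Gaussians, independent of the initial condition. Their dimension is
$$d=d_\theta+Nd_x .$$

### 2.2. The main result and the proof strategy

Suppose that $U$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and let $v^\star=(\theta^\star,x^\star)$ be its minimiser. Following [1], put
$$Z_0^N=(\theta_0,N^{-1/2}X_0^1,\dots,N^{-1/2}X_0^N),\qquad z^\star=(\theta^\star,N^{-1/2}x^\star,\dots,N^{-1/2}x^\star),$$
and abbreviate
$$R=\|Z_0^N-z^\star\|+\Big(\frac{d_xN+d_\theta}{N\mu}\Big)^{1/2}.$$
The main theorem of [1] states that, for $0<\gamma<\gamma_0<\min\{L^{-1},2\mu^{-1}\}$,
$$\|\theta_n-\bar\theta^\star\|\le\sqrt{\frac{2d_\theta}{N\mu}}+e^{-\mu n\gamma}R+C_1\Big(1+\sqrt{d_\theta/N+d_x}\Big)\gamma^{1/2}.\tag{2}$$
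If moreover $\nabla^2U$ is Lipschitz and $\gamma\le1$, it states that
$$\|\theta_n-\bar\theta^\star\|\le\sqrt{\frac{2d_\theta}{N\mu}}+e^{-\mu n\gamma}R+C_2\big(1+d_\theta/N+d_x\big)\gamma .\tag{3}$$
The constants $C_1,C_2$ do not depend on $n,N,\gamma,d_\theta,d_x$.

We prove both bounds at once. In suitable coordinates, (1) is the explicit Euler recursion
$$Z_{n+1}=Z_n-\gamma\nabla V(Z_n)+\sqrt{2\gamma}\,\xi_{n+1}.$$
We construct a chain $Y_n$ whose law is exactly $\pi\propto e^{-V}$ at every step and which satisfies
$$Y_{n+1}=Y_n-\gamma\nabla V(Y_{n+1})+\sqrt{2\gamma}\,\xi_{n+1}+D_{n+1}.$$
Here $D_{n+1}$ is a martingale difference with mean square at most $\gamma^3L^2d$. On subtracting, the Gaussian noise cancels. The errors then add in mean square over about $1/(\mu\gamma)$ steps, which leaves a distance of order $\gamma\sqrt d$.

## 3. Analysis

We work throughout under the three basic assumptions of [1]. Below, $v,v'$ range over $\mathbb R^{d_\theta+d_x}$.

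**A1.** $U$ is $C^1$ and $|\nabla U(v)-\nabla U(v')|\le L|v-v'|$.

**A2.** For some $\mu>0$, $\ \langle\nabla U(v)-\nabla U(v'),v-v'\rangle\ge\mu|v-v'|^2$.

**A3.** $\mathbb E|Z_0^N|^2\le H$ for some constant $H$.

**Remark 1.** These assumptions force $\mu\le L$. Since $e^{-U}$ has Gaussian decay and $\nabla U$ grows at most linearly, $k$ may be differentiated under the integral sign. It is positive and vanishes at infinity, so it has a maximiser $\bar\theta^\star$. The proofs apply to any maximiser.

### 3.1. The rescaled system and its target measure

For $z=(t,x_1,\dots,x_N)\in\mathbb R^d$, with $t\in\mathbb R^{d_\theta}$, define
$$V(z)=\sum_{i=1}^NU(t/\sqrt N,x_i),\qquad T(z)=z-\gamma\nabla V(z),\qquad S(z)=z+\gamma\nabla V(z).$$
Let $\pi$ be the probability measure with density proportional to $e^{-V}$. Set $Z_n=(\sqrt N\theta_n,X^1_n,\dots,X^N_n)$, so that $Z_0=\sqrt N Z_0^N$.

**Proposition 1 (Rescaling).** *The function $V$ satisfies A1 and A2 with the same constants $L,\mu$. Its minimiser is $\sqrt Nz^\star$, and*
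$$Z_{n+1}=T(Z_n)+\sqrt{2\gamma}\,\xi_{n+1}.\tag{4}$$

*Proof.* See Appendix A.2.

### 3.2. Concentration of the target measure

**Proposition 2 (Concentration).** *Let $Y=(\Theta,X)\sim\pi$, where $\Theta$ denotes the first $d_\theta$ coordinates. Then*
$$\|Y-\sqrt Nz^\star\|\le\sqrt{d/\mu},\qquad\|\Theta-\sqrt N\bar\theta^\star\|\le\sqrt{d_\theta/\mu}.$$

*Proof.* See Appendix A.3.

### 3.3. A stationary implicit scheme

The next proposition is the main step. Take $Y_0\sim\pi$, jointly distributed with $Z_0$ in any way, and let $\mathcal F_0=\sigma(Z_0,Y_0)$.

**Proposition 3 (Reference chain).** *There are a filtration $(\mathcal F_n)$ and adapted sequences $(Y_n)$, $(\xi_n)$, $(D_n)$ with the following properties. For every $n\ge0$, $Y_n\sim\pi$, the vector $\xi_{n+1}$ is standard Gaussian and independent of $\mathcal F_n$, and*
$$S(Y_{n+1})=Y_n+\sqrt{2\gamma}\,\xi_{n+1}+D_{n+1},\qquad\mathbb E[D_{n+1}\mid\mathcal F_n]=0,\qquad\|D_{n+1}\|^2\le\gamma^3L^2d .\tag{5}$$

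*Proof.* See Appendix A.4.

### 3.4. Distance to the stationary scheme

We drive (4) with the noise of Proposition 3. This does not change the law of $(Z_n)$.

**Proposition 4.** *If $0<\gamma\le1/L$, then for every $n\ge0$,*
$$\|Z_n-Y_n\|\le(1-\mu\gamma)^n\|Z_0-Y_0\|+\tfrac52\,\gamma L\sqrt{d/\mu}.$$

*Proof.* See Appendix A.5.

### 3.5. Global error

**Theorem 1.** *Assume A1–A3 and let $0<\gamma\le1/L$. For all $N\ge1$ and $n\ge0$,*
$$\|\theta_n-\bar\theta^\star\|\le\sqrt{\frac{d_\theta}{N\mu}}+(1-\mu\gamma)^nR+\frac{5L}{2\sqrt\mu}\,\sqrt{d_\theta/N+d_x}\;\gamma .\tag{6}$$
*In particular, (2) holds with $C_1=\frac52\sqrt{L/\mu}$ and (3) holds with $C_2=\frac52L/\sqrt\mu$, with no assumption on the Hessian.*

*Proof.* Let $\Theta_n$ be the first $d_\theta$ coordinates of $Y_n$. By Propositions 2 and 4,
$$
\begin{aligned}
\sqrt N\,\|\theta_n-\bar\theta^\star\|&\le\|\Theta_n-\sqrt N\bar\theta^\star\|+\|Z_n-Y_n\|\\
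&\le\sqrt{d_\theta/\mu}+(1-\mu\gamma)^n\|Z_0-Y_0\|+\tfrac52\gamma L\sqrt{d/\mu}.
\end{aligned}
$$
Proposition 2 also gives
$$\|Z_0-Y_0\|\le\|Z_0-\sqrt Nz^\star\|+\|Y_0-\sqrt Nz^\star\|\le\sqrt N\,R .$$
Dividing by $\sqrt N$ proves (6). Finally $(1-\mu\gamma)^n\le e^{-\mu n\gamma}$, so (2) follows from $L\gamma\le\sqrt{L\gamma}$, and (3) follows from $\sqrt s\le1+s$ with $s=d/N$. ∎

### 3.6. Choice of parameters

Regard $\mu$, $L$ and $\|Z_0^N-z^\star\|$ as fixed, and let $\varepsilon\le1/2$. By (6), an error $O(\varepsilon)$ is reached with $N\asymp d_\theta\varepsilon^{-2}$ particles, step size $\gamma\asymp d_x^{-1/2}\varepsilon$, and $n\asymp d_x^{1/2}\varepsilon^{-1}\log(d_x/\varepsilon)$ steps.

## 4. Stochastic gradients

The companion theorem of [1] follows from Theorem 1 by a routine perturbation. Let $(\tilde\theta_n,\tilde X^1_n,\dots,\tilde X^N_n)$ be defined by (1), with the same initial condition, but with $\nabla U(\cdot)$ replaced by $h(\cdot,q_{n+1})$ at step $n+1$.

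**B1.** The random variables $q_n$ are independent of one another, of the noise and of the initial condition. For some $m>0$ and all $v,n$,
$$\mathbb E\,h(v,q_n)=\nabla U(v),\qquad\mathbb E|h(v,q_n)|^2\le m(1+|v|^2).$$

**Theorem 2.** *Assume A1–A3 and B1, and let $0<\gamma<\mu/(2m)$. Then (2) holds for $\tilde\theta_n$, with a constant that depends only on $\mu,L,m,H$.*

*Proof.* See Appendix B.

## 5. Relation to earlier proofs

The table lists what each route to (2) and (3) requires.

| | Original proof [1] | Rescaling combined with [18] | This paper |
|---|---|---|---|
| Reference process | Diffusion | Diffusion | Gibbs sampler |
| Invariance of $\pi$ | Generator computation | Langevin semigroup theory | Bayes' formula |
| Error of order $\gamma$ | Itô calculus, moment and increment bounds, Taylor expansion | Increment bounds, Poisson equation, spectral calculus, regularisation of $\pi$ | Lemmas 1 and 2 |
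| Concentration | Prékopa–Leindler and a second diffusion | Prékopa–Leindler | Lemmas 1 and 2 |

The closest work is that of Pedrotti and Whalley [18], and we take two ideas from it. The first is to shift a stationary reference process so that the local error becomes a martingale difference; this is developed further in [3]. The second is the convexity step in (11) below. Proposition 4 recovers their bias bound, with $5/2$ in place of $6$. The step we have not found elsewhere is Proposition 3, which makes the shift explicit by changing the reference process.

The other ingredients are known.

- The rescaling is from [1], and the reduction to ULA appears in [11]. The constant in Proposition 2 appears in [4, 20].
- The reference chain is the proximal sampler of Lee, Shen and Tian [14]. Liang and Chen [15] observed that ULA results when its conditional sampling step is replaced by a Gaussian approximation.
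- Paulin and Whalley [17] couple centred non-Gaussian noise with Gaussian noise, step by step, in their analysis of stochastic gradients.
- The map in Lemma 2 is due to Knothe [12] and Rosenblatt [19]. The inequality in that lemma is a triangular form of McCann's displacement convexity of entropy [16]. Combining a transport map with integration by parts is a standard device; see [5].

## 6. Conclusions

The error bound for IPLA can be proved entirely in discrete time. A Gibbs sampler preserves the target exactly and is an implicit Euler scheme with nearly Gaussian noise. Comparing the algorithm with it gives the first-order rate directly, so the two parts of the theorem need only one argument.

## Appendix A. Proofs of Section 3

### A.1. Integration by parts and quantile coupling

**Lemma 1.** *Let $Y$ have potential $\psi$ on $\mathbb R^r$. Let $f:\mathbb R^r\to\mathbb R$ be Borel, nondecreasing and locally Lipschitz in the variable $y_i$, with $\mathbb Ef(Y)^2<\infty$. Then*
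$$\mathbb E[f(Y)\,\partial_i\psi(Y)]=\mathbb E[\partial_if(Y)].$$
*In particular, for any constant $c$,*
$$\mathbb E\nabla\psi(Y)=0,\qquad\mathbb E[(Y_i-c)\,\partial_i\psi(Y)]=1,\qquad\mathbb E|\nabla\psi(Y)|^2\le r\operatorname{Lip}(\nabla\psi).\tag{7}$$

*Proof.* Let $\rho$ be the density of $Y$. On almost every line in direction $i$, both $f\rho$ and $f\rho\,\partial_i\psi$ are integrable. On such a line, $f\rho$ tends to $0$ along some sequences $s_j\downarrow-\infty$ and $t_j\uparrow\infty$. Integrate
$$\partial_i(f\rho)=\rho\,\partial_if-f\rho\,\partial_i\psi$$
over $[s_j,t_j]$ and let $j\to\infty$, using monotone convergence for the nonnegative term $\rho\,\partial_if$. Then integrate over the other coordinates. For (7), take $f=1$, $f=y_i-c$ and $f=\partial_i\psi$. ∎

**Lemma 2.** *Let $\psi,\tilde\psi$ be potentials on $\mathbb R^r$, and let $Y$ have potential $\psi$. There is a map $M$ such that $\tilde Y=M(Y)$ has potential $\tilde\psi$ and*
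$$\mathbb E\big\langle\nabla\psi(Y)-\nabla\tilde\psi(\tilde Y),\,Y-\tilde Y\big\rangle\le0 .\tag{8}$$

*Proof.* Let
$$F_i(y)=\mathbb P(Y_i\le y_i\mid Y_1=y_1,\dots,Y_{i-1}=y_{i-1}).$$
The marginal densities of $Y$ are positive, and they are continuous by dominated convergence. So for fixed $y_1,\dots,y_{i-1}$, the function $y_i\mapsto F_i(y)$ is an increasing $C^1$ diffeomorphism from $\mathbb R$ onto $(0,1)$. Hence $F=(F_1,\dots,F_r)$ is a bijection onto $(0,1)^r$. The vector $F(Y)$ is uniform, because $F_i(Y)$ is uniform given $Y_1,\dots,Y_{i-1}$.

Define $\tilde F$ from $\tilde\psi$ in the same way and put $M=\tilde F^{-1}\circ F$. Then $\tilde Y=M(Y)$ has potential $\tilde\psi$.

Write $\tilde y=M(y)$. Fixing $y_1,\dots,y_{i-1}$ is equivalent to fixing $\tilde y_1,\dots,\tilde y_{i-1}$. Once they are fixed, $y_i\mapsto\tilde y_i$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. If $a_i=\partial_iM_i(y)>0$ is its derivative, then $\partial_i(M^{-1})_i(\tilde y)=1/a_i$. Lemma 1, applied to $M_i$ and to $(M^{-1})_i$, gives
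$$\mathbb E[\tilde Y_i\,\partial_i\psi(Y)]=\mathbb E[a_i],\qquad\mathbb E[Y_i\,\partial_i\tilde\psi(\tilde Y)]=\mathbb E[1/a_i].$$
By (7), $\mathbb E[Y_i\,\partial_i\psi(Y)]=\mathbb E[\tilde Y_i\,\partial_i\tilde\psi(\tilde Y)]=1$. The left side of (8) therefore equals $\sum_i\mathbb E[2-a_i-1/a_i]\le0$. ∎

We apply Lemma 2 conditionally, with $\tilde\psi$ fixed and $\psi$ depending continuously on a parameter. The map $M$ is then jointly measurable in the parameter and in $y$, since each $F_i$ is a ratio of integrals of $e^{-\psi}$.

### A.2. Proof of Proposition 1

The linear map $Jz=\big((t/\sqrt N,x_i)\big)_{i=1}^N$ satisfies $|Jz|=|z|$. We have $V=\mathbf U\circ J$, where $\mathbf U(v_1,\dots,v_N)=\sum_iU(v_i)$. Summing over blocks shows that $\mathbf U$ satisfies A1 and A2. So does $V$, because $\nabla V(z)=J^{\mathsf T}\nabla\mathbf U(Jz)$ and $J$ is an isometry. Explicitly, with $\theta=t/\sqrt N$,
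$$\nabla V(z)=\Big(N^{-1/2}\sum_j\nabla_\theta U(\theta,x_j),\ \nabla_xU(\theta,x_1),\dots,\nabla_xU(\theta,x_N)\Big).$$
This vanishes at $\sqrt Nz^\star$. Multiplying the first line of (1) by $\sqrt N$ gives (4), which is the ULA recursion [9] for $V$. ∎

### A.3. Proof of Proposition 2

By strong convexity and (7),
$$\mu\|Y-\sqrt Nz^\star\|^2\le\mathbb E\langle\nabla V(Y),Y-\sqrt Nz^\star\rangle=d .$$

For the second bound put $\bar t=\sqrt N\bar\theta^\star$. Given $\Theta$, the vector $X$ has potential $V(\Theta,\cdot)$. Use Lemma 2 conditionally on $\Theta$ to map $X$ to a vector $\bar X$ with potential $V(\bar t,\cdot)$. The conditional law of $\bar X$ does not depend on $\Theta$, so $\bar X$ is independent of $\Theta$.

The function $t\mapsto\int e^{-V(t,x)}dx=k(t/\sqrt N)^N$ is maximal at $\bar t$. Differentiating it there gives $\mathbb E\nabla_tV(\bar t,\bar X)=0$. Now strong convexity between the points $(\Theta,X)$ and $(\bar t,\bar X)$ yields
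$$
\begin{aligned}
\mu\|\Theta-\bar t\|^2\le{}&\mathbb E\langle\nabla_tV(\Theta,X),\Theta-\bar t\rangle-\mathbb E\langle\nabla_tV(\bar t,\bar X),\Theta-\bar t\rangle\\
&+\mathbb E\langle\nabla_xV(\Theta,X)-\nabla_xV(\bar t,\bar X),X-\bar X\rangle .
\end{aligned}
$$
The first term equals $d_\theta$ by (7). The second vanishes by independence. The third is nonpositive by (8). ∎

### A.4. Proof of Proposition 3

Suppose that $\mathcal F_n$ and $Y_n\sim\pi$ have been constructed. The next step has three stages.

1. Draw $G\sim\mathcal N(0,\gamma I)$ independently of $\mathcal F_n$. Put $W=Y_n+G$ and $\mathcal G=\mathcal F_n\vee\sigma(G)$.
2. Given $\mathcal G$, draw $Y_{n+1}$ with potential $\psi_W(y)=V(y)+|y-W|^2/(2\gamma)$. Put $\mathcal F_{n+1}=\mathcal G\vee\sigma(Y_{n+1})$.
3. Given $\mathcal G$, use Lemma 2 to map $Y_{n+1}$ to a vector $G'$ with potential $|\cdot|^2/(2\gamma)$.

By Bayes' formula, $\psi_W$ is also the potential of $Y_n$ given $W$. So $(Y_{n+1},W)$ has the same law as $(Y_n,W)$, and in particular
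$$Y_{n+1}\sim\pi,\qquad\|Y_{n+1}-W\|=\|G\|=\sqrt{\gamma d}.$$
Given $\mathcal G$, the vector $G'$ has law $\mathcal N(0,\gamma I)$. Hence $\xi_{n+1}=(G+G')/\sqrt{2\gamma}$ is standard Gaussian and independent of $\mathcal F_n$. The identity in (5) then holds with
$$D_{n+1}=S(Y_{n+1})-W-G'=\gamma\big(\nabla\psi_W(Y_{n+1})-G'/\gamma\big).$$
The bracket is exactly the difference of gradients that appears in Lemma 2. Thus (7) and (8), applied given $\mathcal G$, show that
$$\mathbb E[D_{n+1}\mid\mathcal G]=0,\qquad\mathbb E\langle D_{n+1},Y_{n+1}-G'\rangle\le0 .\tag{9}$$

It remains to bound $D_{n+1}$. Write
$$D_{n+1}=(Y_{n+1}-G')-T(W)+\gamma\big(\nabla V(Y_{n+1})-\nabla V(W)\big),$$
where all terms are square integrable. Take the inner product with $D_{n+1}$ and then expectations. By (9), the first term contributes at most $0$. The second contributes $0$, since $T(W)$ is $\mathcal G$-measurable. By Cauchy–Schwarz,
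$$\|D_{n+1}\|^2\le\gamma L\,\|Y_{n+1}-W\|\,\|D_{n+1}\|=\gamma L\sqrt{\gamma d}\,\|D_{n+1}\|,$$
and so $\|D_{n+1}\|^2\le\gamma^3L^2d$. ∎

### A.5. Proof of Proposition 4

Fix $y,z\in\mathbb R^d$. There is a symmetric matrix $B$ with
$$\gamma\big(\nabla V(z)-\nabla V(y)\big)=B(z-y),\qquad\mu\gamma I\preceq B\preceq L\gamma I\preceq I .$$
If $V$ is $C^2$, take the average of $\gamma\nabla^2V$ over the segment from $y$ to $z$. In general, take a limit point of these matrices for mollifications of $V$. It follows that
$$|T(z)-T(y)|=|(I-B)(z-y)|\le(1-\mu\gamma)|z-y|.\tag{10}$$
We also have
$$T(z)-y=(I-B)\big(z-S(y)\big)+B\big(-\gamma\nabla V(y)\big).$$
In an eigenbasis of $B$, each coordinate of the right side is a convex combination. Convexity of the square gives
$$|T(z)-y|^2\le(1-\mu\gamma)\,|z-S(y)|^2+\gamma^3L\,|\nabla V(y)|^2 .\tag{11}$$

Let $\hat Z_n$ solve (4) with the same noise as $Z_n$ and with $\hat Z_0=Y_0$. By (10),
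$$\|Z_n-\hat Z_n\|\le(1-\mu\gamma)^n\|Z_0-Y_0\|.\tag{12}$$
Subtracting (5) from the recursion for $\hat Z_n$ gives
$$\hat Z_{n+1}-S(Y_{n+1})=\big(T(\hat Z_n)-Y_n\big)-D_{n+1}.$$
The two terms on the right are orthogonal in $L^2$, since the first is $\mathcal F_n$-measurable. Put $e_n=\|\hat Z_n-S(Y_n)\|^2$, and note that $\|\nabla V(Y_n)\|^2\le Ld$ by (7). Then (11) and (5) give
$$e_{n+1}\le(1-\mu\gamma)\,e_n+2\gamma^3L^2d,\qquad e_0\le\gamma^2Ld .$$
Since $\mu\le L$, induction yields $e_n\le2\gamma^2L^2d/\mu$ for all $n$. Therefore
$$\|\hat Z_n-Y_n\|\le\sqrt{e_n}+\gamma\|\nabla V(Y_n)\|\le(\sqrt2+1)\,\gamma L\sqrt{d/\mu}.$$
Add (12) and use $\sqrt2+1<5/2$. ∎

## Appendix B. Proof of Theorem 2

Here $C$ denotes constants that depend only on $\mu,L,m,H$. By A2 and B1,
$$\mu^2|v-v^\star|^2\le|\nabla U(v)|^2\le m(1+|v|^2).$$
Taking $v=0$ gives $|z^\star|^2=|v^\star|^2\le m/\mu^2$. Letting $|v|\to\infty$ gives $\mu^2\le m$, so $\mu\gamma<1/2$.

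Put $\tilde Z_n=(\sqrt N\tilde\theta_n,\tilde X_n^1,\dots,\tilde X_n^N)$ and $u_n=\|\tilde Z_n-\sqrt Nz^\star\|^2$. Then
$$\tilde Z_{n+1}=\tilde Z_n-\gamma g_n+\sqrt{2\gamma}\,\xi_{n+1},\qquad g_n=J^{\mathsf T}\big(h(\tilde\theta_n,\tilde X^i_n,q_{n+1})\big)_{i=1}^N .$$
Given the past, $g_n$ has mean $\nabla V(\tilde Z_n)$. Since $J$ is an isometry and $N\le d$,
$$\|g_n\|^2\le m\big(N+\|\tilde Z_n\|^2\big)\le2mu_n+Cd .$$
Expanding the square, and using strong convexity and $2m\gamma<\mu$, we get
$$u_{n+1}\le(1-2\mu\gamma)u_n+\gamma^2\|g_n\|^2+2\gamma d\le(1-\mu\gamma)u_n+C\gamma d .$$
By A3, $u_0\le Cd$. Hence $u_n\le Cd$ and $\|g_n\|^2\le Cd$ for all $n$.

Suppose first that $\gamma\le1/L$. Run $Z_n$ with the same noise and initial value as $\tilde Z_n$. The error $g_n-\nabla V(\tilde Z_n)$ is conditionally centred, so (10) gives
$$\|\tilde Z_{n+1}-Z_{n+1}\|^2\le(1-\mu\gamma)\|\tilde Z_n-Z_n\|^2+C\gamma^2d .$$
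Thus $\|\tilde\theta_n-\theta_n\|\le C\sqrt{\gamma d/N}$, and the claim follows from Theorem 1.

If $\gamma>1/L$, take $Y=(\Theta,X)\sim\pi$. By Proposition 2,
$$\sqrt N\|\tilde\theta_n-\bar\theta^\star\|\le\sqrt{u_n}+\|Y-\sqrt Nz^\star\|+\|\Theta-\sqrt N\bar\theta^\star\|\le C\sqrt d\le C\sqrt{L\gamma d},$$
which again gives (2). ∎
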